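# Hold-out Nodes Are the Computational Price of Node-Private Network Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node-private network is more useful than a list of node-private statistics, but it has proved much harder to compute. The GRAND mechanism of Liu, Bi and Li becomes tractable by leaving a hold-out set of nodes unprotected. We determine what such a set buys. For a network with $N$ nodes and a random hold-out of size $m$, one polynomial-time mechanism preserves every fixed motif density of an arbitrary network with error $\tilde O(1/m+1/(\varepsilon N))$. If exponentially secure collision-resistant hash functions exist, no polynomial-time mechanism improves the term $1/m$ by any power of $N$. This holds for graphon-generated networks, and for a finite list of motifs with at most one cycle each. Consequently, efficient root-$N$ inference on network moments has its threshold at a hold-out of size $N^{1/2}$. Without a hold-out, a stronger assumption on unkeyed hashing gives a single finite list of motifs whose best polynomial-time error is $(\log N)^{-\Theta(1)}$. The same densities can be released as numbers with error $\tilde O(1/N)$.

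## 1 Introduction

Node differential privacy hides all the connections of any one individual in a network. A curator who must meet this standard can publish either noisy statistics or a whole network. Analysts prefer a network, because they can run their usual procedures on it.

Liu, Bi and Li (2025) proposed GRAND, an efficient mechanism whose output asymptotically preserves the network moments of a fixed-dimensional latent space model. It relies on a hold-out set, half of the nodes in their experiments, which receives no formal protection. They argue informally that this is a necessary price for computational feasibility. They leave two problems open: protecting the hold-out, and passing to general graphons.

We show that, under a standard cryptographic assumption, these two goals cannot be met together with polynomial accuracy. We also find the exact exponent that links accuracy to hold-out size. The table lists the errors for fixed motifs when $\varepsilon$ is constant. Tildes hide powers of $\log N$.

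| Output | Time | Hold-out | Error |
|---|---|---|---|
| Statistics | polynomial | none | $\tilde O(1/N)$ |
| Network | exponential | none | $\tilde O(1/N)$ |
| Network | polynomial | $m$ nodes | $\tilde O(1/m)$, with optimal exponent under Assumption 1 |
| Network | polynomial | none | $(\log N)^{-\Theta(1)}$ under Assumption 2 |

The first two rows are elementary. They show that the obstacle in the last two is purely computational.

Section 2 reviews earlier work, and Section 3 gives the definitions. The mechanism is described in Section 4 and the theorems are stated in Section 5. Section 6 discusses their scope. All proofs are in the appendix.

## 2 Private Network Release and Our Contributions

***Network release vs. statistic release.*** Node-private subgraph counts go back to Blocki et al. (2013) and Kasiviswanathan et al. (2013). One route to a network is to fit a model to private statistics, as in Hod et al. (2026). Another is to sample from a private graphon estimate. The estimators of Borgs et al. (2015, 2018) take exponential time, and that of Chen et al. (2024) takes time $N^{\mathrm{poly}(k)}$ for $k$ blocks. These works do not show that any such cost is unavoidable.

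***Hardness of synthetic data.*** For tables, Dwork et al. (2009) and Ullman and Vadhan (2020) proved that private synthetic data can be hard to generate. They arrange that an accurate output contains a validly signed record, which must be either forged or copied from the input. We borrow this strategy. For other recent hardness results on private release, see Ghazi et al. (2026) and the preprint arXiv:2612.44335.

In the signature arguments, the number or the complexity of the queries grows with the security parameter, and the columns have known meanings. Here the list of statistics is fixed and the nodes are unlabeled. The statistics themselves must therefore force the output to contain a verification key and a system of coordinates. We do this with a quantitative version of finite forcibility (Lovász and Szegedy, 2011). Recognizing the parts of a graphon by their degrees is a device from Glebov et al. (2019) and Cooper et al. (2018).

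***Unprotected records.*** For counting queries on tables, about $1/\alpha$ public records suffice for error $\alpha$ (Alon et al., 2019; Bassily et al., 2020). The matching lower bounds there are information-theoretic and concern infinite query classes. Reweighting a sample to match known totals is survey calibration (Deville and Särndal, 1992), and Liu et al. (2021) reweight public data for private release. Our upper bound carries these ideas over to network moments, which are nonlinear in the weights.

***Our contributions.*** The main results are Theorems 2 and 3. To our knowledge, they are the first computational lower bounds for node-private network release. Their proofs lose only a logarithmic or small polynomial factor in the accuracy, so they match the model-free mechanism of Theorem 1. That mechanism also permits joint inference on network moments, for which GRAND establishes consistency alone.

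## 3 Node Differential Privacy and Network Moments

***Notations.*** A graphon is a symmetric measurable function $U:\Omega^2\to[0,1]$ on a probability space $(\Omega,\mu)$. A simple graph is treated as a graphon on its node set with the uniform measure. To draw $A\sim G(N,W)$, sample i.i.d. points $Z_1,\dots,Z_N$ and join each pair independently with probability $W(Z_i,Z_j)$. The rank of $W$ is that of its integral operator. Graphons of finite rank give the generalized random dot product graphs. We write $\ell=\log N$ and take $N$ large.

The density of a motif $F$ on $v$ nodes, and the error on a list $\mathcal F$, are
$$
t(F,U)=\int\prod_{ij\in E(F)}U(x_i,x_j)\,d\mu^{\otimes v},\qquad
\operatorname{err}_{\mathcal F}(\tilde A,A)=\max_{F\in\mathcal F}|t(F,\tilde A)-t(F,A)| .
$$
Densities multiply over connected components. For graphs with order $N$ nodes, they and the induced moments used by Liu, Bi and Li are linear combinations of one another up to $O(1/N)$.

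**Definition 1 (Node privacy with a hold-out).** A mechanism $\mathcal M$ receives a graph $A$ on $[N]$ and a set $S\subseteq[N]$ of size $m$. It is *$(\varepsilon,\delta)$-node private outside $S$* if
$$
\mathbb P(\mathcal M(A,S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(A',S)\in E)+\delta
$$
for every event $E$, whenever $A$ and $A'$ differ only in edges at one node $i\notin S$.

GRAND gives this guarantee with $\delta=0$. The case $m=0$ is ordinary node privacy. In statements about accuracy, $S$ is uniformly random and independent of $A$. The output $\tilde A$ may have any number of nodes. We call
$$
b=1+m+\delta N
$$
the *effective hold-out size*.

## 4 The Proposed Method

Let $r=\lfloor\sqrt{\log_2\log_2N}\rfloor$. Let $\mathcal F_N$ list the connected graphs with between $2$ and $r$ nodes. It eventually contains every fixed connected motif, and its size is $d\le2^{r^2/2}=O(\sqrt\ell)$.

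### 4.1 The Prototype: Fitting a Network to Private Moments

Draw $N^3$ independent uniform tuples from $[N]^r$. Let $\Delta$ be the largest fraction of the tuples that contain any one node. For $F\in\mathcal F_N$, let $y_F$ be the average of $\prod_{ij\in E(F)}A_{x_ix_j}$ over the tuples, plus independent Laplace noise of scale $d\Delta/\varepsilon$.

**Proposition 1.** The vector $y$ is $\varepsilon$-node private for all nodes. Put $\alpha_0=1/N+\ell/(\varepsilon N)$. With probability $1-O(1/\ell)$, the following hold, with distances measured in the maximum norm over $\mathcal F_N$.

1. Every $y_F$ is within $\alpha_0$ of $t(F,A)$.
2. The $N$-node graph whose densities are closest to $y$ has error at most $2\alpha_0$.
3. The closest graph on $\lfloor\sqrt{\log_2N}\rfloor$ nodes can be found in polynomial time, and has error at most $2\alpha_0+\ell^{-1/4+o(1)}$.

The difficulty is the search in part 2. A hold-out turns it into a linear program.

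### 4.2 Network Release by Calibrating the Hold-out

For a probability measure $\nu$ on $[N]$, let $t_F(\nu)$ be the density of $F$ in $A$ when nodes are drawn from $\nu$. For each node $i$ of $F$, fix $x_i=x$ and integrate the other variables against $\nu$. Let $g_F^\nu(x)\in[0,r]$ be the sum of these integrals over $i$. This is the gradient of $t_F$ at $\nu$.

**Algorithm 1 (Calibrated release).**

1. Compute $y$ as in Section 4.1.
2. Draw $m$ i.i.d. uniform elements of $[N]$. Map their distinct values into $S$ by a uniformly random injection, obtaining $X_1,\dots,X_m$.
3. Fix weights $u_k$ that sum to one, with $Nu_k\in\{\lfloor N/m\rfloor,\lceil N/m\rceil\}$. Let $\hat\mu$ put weight $u_k$ on $X_k$.
4. Using $N^3$ random tuples for each, compute estimates $\hat t_F$ of $t_F(\hat\mu)$ and $\hat g_{F,k}$ of $g_F^{\hat\mu}(X_k)$.
5. Put $\eta=\ell/\sqrt m$. Find an optimal vertex of the program that minimizes $z$ subject to
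$$
v_k^+\ge0,\qquad 0\le v_k^-\le u_k,\qquad \sum_kv_k^+=\sum_kv_k^-\le\eta, \tag{1}
$$
$$
\Big|\hat t_F+\sum_k(v_k^+-v_k^-)\hat g_{F,k}-y_F\Big|\le z\qquad(F\in\mathcal F_N).
$$
6. Round the numbers $N(u_k+v_k^+-v_k^-)$ up or down to integers with sum $N$. Make that many copies of each $X_k$. Join two copies when their originals are adjacent in $A$, and output the resulting graph $\tilde A$.

## 5 Theoretical Guarantees

### 5.1 Preservation of Network Moments

**Theorem 1 (Accuracy with a hold-out).** Let $1\le m\le N$. Algorithm 1 runs in polynomial time and is $(\varepsilon,0)$-node private outside $S$. For every graph $A$, with probability $1-O(1/\log N)$,
$$
\operatorname{err}_{\mathcal F_N}(\tilde A,A)\le(\log N)^3\Big(\frac1m+\frac1{\varepsilon N}\Big).
$$

The hold-out graph alone generally has error of order $m^{-1/2}$, so calibration squares the error.

**Remark 1.** A mechanism can choose its own random hold-out of size $\lfloor\delta N\rfloor$. Each node is selected with probability at most $\delta$, so the result is $(\varepsilon,\delta)$-private for all nodes. Using the larger of the two hold-outs gives error $\tilde O(1/b+1/(\varepsilon N))$.

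### 5.2 Necessity of the Hold-out

**Assumption 1 (Exponential collision resistance).** There are a constant $c_0>0$ and polynomial-time computable functions $h_s:\{0,1\}^{2\kappa}\to\{0,1\}^\kappa$, with a random key $s$ of $O(\kappa)$ bits, for which the following holds. For large $\kappa$, no circuit of size $2^{c_0\kappa}$ that is given $s$ finds $x\ne x'$ with $h_s(x)=h_s(x')$ with probability above $1/\kappa$.

Hashing based on discrete logarithms in elliptic curves is a standard candidate. Call a motif *elementary* if it is a tree, or a triangle with leaves attached.

**Theorem 2 (The exponent is optimal).** Suppose Assumption 1 holds. For every $c\ge1$ and $\gamma\in(0,1)$ there is a finite list $\mathcal F$ of elementary motifs with the following property.

Let $\mathcal M$ run in time $N^c$, possibly with advice that depends on $N$. Let it be $(\varepsilon,\delta)$-node private outside $S$, with $\varepsilon\le c\log N$ and $b\le N^{1-\gamma}$. Then there are graphons $W_N$ of rank at most $N^\gamma$ such that, for $A\sim G(N,W_N)$,
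$$
\mathbb P\Big(\operatorname{err}_{\mathcal F}(\mathcal M(A,S),A)\le\frac{N^{-\gamma}}{b}\Big)\longrightarrow0 .
$$

One list defeats all polynomial-time algorithms under the next assumption. It says that seeing zeros of an unkeyed hash function does not help to find another. This is the behavior expected of a random function, but the assumption is less standard than Assumption 1.

**Assumption 2 (One more zero).** There are $c_0\in(0,1]$ and polynomial-time computable functions $h_\kappa:\{0,1\}^{2\kappa}\to\{0,1\}^\kappa$ with $|h_\kappa^{-1}(0)|\ge2^{\kappa/2}$, for which the following holds. Consider any randomized algorithm without advice that runs in time $2^{\kappa^{c_0}}$ and may request independent uniform elements of $h_\kappa^{-1}(0)$. For large $\kappa$, it outputs a zero that it has not received with probability at most $2^{-\kappa^{c_0}}$.

**Theorem 3 (A single hard list).** Suppose Assumption 2 holds. There are a finite list $\mathcal F_*$ of elementary motifs and a constant $C_*$ with the following property.

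Let $\mathcal M$ be a polynomial-time algorithm without advice. Let it be $(\varepsilon,\delta)$-node private outside $S$, with $\varepsilon=O(\log N)$ and $b\le N/(\log N)^{C_*}$. Then there are graphons $W_N$ of rank at most $(\log N)^{C_*}$ such that, for $A\sim G(N,W_N)$,
$$
\mathbb P\Big(\operatorname{err}_{\mathcal F_*}(\mathcal M(A,S),A)\le\frac1{b\,(\log N)^{C_*}}\Big)\longrightarrow0 .
$$

For $m=\delta=0$ and constant $\varepsilon$, Theorem 3 and Proposition 1 give the rate $(\log N)^{-\Theta(1)}$.

Both theorems rest on an unconditional reduction, Proposition B.2. It stores certificates for an NP statement in the neighborhoods of a rare class of nodes, of mass $w$. Any graph that matches finitely many densities to somewhat better than $w$ must also contain a certificate. If $w\ll1/m$, the hold-out supplies none, so the mechanism must forge one or copy one from a protected node.

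**Remark 2 (The form of the statements).** Fix a list of $k$ motifs. After clipping and rounding, the private statistics take only $(N+1)^k$ values. A table of best-fitting graphs therefore gives error $\tilde O(1/N)$ with no hold-out, using $N^{O(k)}$ bits of advice. So the list in Theorem 2 must depend on $c$, and Theorem 3 must exclude advice. If P = NP, each table entry can be computed in polynomial time, so Theorem 3 needs a computational assumption.

**Remark 3 (The hold-out is exposed).** Algorithm 1 publishes copies of hold-out nodes. Some disclosure is unavoidable at every hold-out size. Appendix C.2 shows this under Assumption 1 when $\delta=o(1/N)$. On suitable graphons, an efficient release with error $N^{-\gamma}$ reveals the exact latent label of a hold-out node, out of at least $N^3$ equally likely labels.

### 5.3 Inference from the Released Network

**Corollary 1.** Let $\varepsilon>0$ be fixed, $\delta=0$ and $m=\lfloor N^\beta\rfloor$ with $0\le\beta<1$.

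1. Under Assumption 1, $\beta$ is the supremum of the exponents $s$ for which one polynomial-time mechanism preserves every fixed motif with error $O_{\mathbb P}(N^{-s})$, uniformly over graphons.
2. Let $\beta>1/2$ and $A\sim G(N,W)$. For any finite list of motifs, Algorithm 1 gives $\sqrt N\,(t(F,\tilde A)-t(F,W))_F$ the same limit law as $\sqrt N\,(t(F,A)-t(F,W))_F$.
3. Let $\beta<1/2$. Under Assumption 1, every polynomial-time mechanism has a fixed motif for which $t(F,\tilde A)$ is not uniformly root-$N$ consistent for $t(F,W)$.

The limit in part 2 is Gaussian, and its covariance is a polynomial in motif densities (Bickel et al., 2011). When this covariance is nonsingular, the usual Wald regions can be computed from $\tilde A$ with no correction for privacy.

## 6 Discussion

**What the hold-out provides.** For network moments, the hold-out carries no information that could not be obtained privately. Its role is to provide a graph near the target, from which the search is convex. The lower bounds show that efficient computation cannot replace it. They apply to perturbation and synthetic mechanisms alike.

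**Scope.** The hard graphons depend on $N$ and have growing rank. Our results therefore do not exclude efficient release without a hold-out in a latent space model of fixed dimension. Algorithm 1 is synthetic and, unlike GRAND, keeps no correspondence with the protected nodes.

**Future directions.** Our errors are additive and suit dense networks. The tradeoff for normalized moments of sparse networks remains open. It would also be useful to find the smallest hard list, and to decide whether trees alone can be hard.

## References

- Alon, N., Bassily, R. and Moran, S. (2019). Limits of private learning with access to public data. *NeurIPS*.
- Bassily, R., Cheu, A., Moran, S., Nikolov, A., Ullman, J. and Wu, Z. S. (2020). Private query release assisted by public data. *ICML*.
- Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
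- Blocki, J., Blum, A., Datta, A. and Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.
- Borgs, C., Chayes, J. and Smith, A. (2015). Private graphon estimation for sparse graphs. *NeurIPS*.
- Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Revealing network structure, confidentially. *FOCS*.
- Chen, H., Ding, J., d'Orsi, T., Hua, Y., Liu, C.-H. and Steurer, D. (2024). Private graphon estimation via sum-of-squares. *STOC*.
- Cook, S. A. (1971). The complexity of theorem-proving procedures. *STOC*.
- Cooper, J. W., Král', D. and Martins, T. L. (2018). Finitely forcible graph limits are universal. *Adv. Math.* 340.
- Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA* 87.
- Dwork, C., Naor, M., Reingold, O., Rothblum, G. and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.
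- Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R. and Manurangsi, P. (2026). Computational hardness of private coreset. arXiv:2602.17488.
- Glebov, R., Král', D. and Volec, J. (2019). Compactness and finite forcibility of graphons. *JEMS* 21.
- *The Hardness of Private Release via Witness Recovery*. Preprint, arXiv:2612.44335.
- Hod, S., Nayak, D., Gantenberg, J. R., Kalemaj, I., Trikalinos, T. A. and Smith, A. (2026). Differentially private modeling of disease transmission within human contact networks. arXiv:2604.07493.
- Liu, S., Bi, X. and Li, T. (2025). GRAND: Graph release with assured node differential privacy. arXiv:2507.00402.
- Liu, T., Vietri, G., Steinke, T., Ullman, J. and Wu, Z. S. (2021). Leveraging public data for practical private query release. *ICML*.
- Lovász, L. and Szegedy, B. (2011). Finitely forcible graphons. *J. Combin. Theory Ser. B* 101.
- Merkle, R. C. (1989). A certified digital signature. *CRYPTO*.
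- Ullman, J. and Vadhan, S. (2020). PCPs and the hardness of generating synthetic data. *J. Cryptology* 33.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

The tuples do not depend on $A$. Given the tuples, changing one node changes the vector of averages by at most $d\Delta$ in $\ell_1$ norm. The Laplace mechanism thus gives privacy.

Except with exponentially small probability, $\Delta\le2r/N$ and all averages are within $1/N$ of their means $t(F,A)$. With probability at least $1-d/\ell^2$, all noise terms are at most $2d\Delta\log\ell/\varepsilon\le\ell/(\varepsilon N)$ in absolute value. This proves part 1. Part 2 follows because $A$ itself is a candidate.

For part 3, put $k=\lfloor\sqrt{\log_2N}\rfloor$ and sample $k$ nodes of $A$ with replacement. Each density in the sampled graph has bias at most $r^2/k$. It changes by at most $r/k$ when one sampled node changes. By McDiarmid's inequality, some $k$-node graph has error
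$$
O\big(r^2/k+r\sqrt{\log(4d)/k}\big)=\ell^{-1/4+o(1)} .
$$
There are at most $N$ graphs on $k$ nodes, so all can be tried. ∎

### A.2 Proof of Theorem 1

Steps 2–6 use only $y$ and the edges inside $S$. Those edges do not change when a node outside $S$ is rewired, so privacy follows from Proposition 1. Every step takes polynomial time.

The error bound is trivial if $\eta\ge1$, so assume $\eta<1$. Let $\mu$ be uniform on $[N]$. Since $S$ is uniform, $X_1,\dots,X_m$ are i.i.d. with law $\mu$. Also $u_k\le2/m$.

**Step 1: concentration.** With probability $1-O(1/\ell)$, the following three statements hold for all $F\in\mathcal F_N$.

(a) *We have $\max_x|g_F^{\hat\mu}(x)-g_F^\mu(x)|=O(r^3\sqrt{\ell/m})$.*

The bias comes from repeated sample indices and is at most $r^3/m$. Changing one $X_k$ changes $g_F^{\hat\mu}(x)$ by at most $2r^2/m$. Apply McDiarmid's inequality and a union bound.

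(b) *The remainder $R_F=t_F(\hat\mu)-t_F(\mu)-\int g_F^\mu\,d(\hat\mu-\mu)$ satisfies $|R_F|\le\ell^2/m$.*

The Hoeffding decomposition gives $R_F=\sum_{|I|\ge2}\int f_I\,d\hat\mu^{\otimes I}$. Here $I\subseteq V(F)$, $|f_I|\le2^{|I|}$, and $f_I$ has $\mu$-mean zero in each variable. Let $j=|I|$, and expand the second moment of one term over $2j$ sample indices. A summand vanishes if some index occurs exactly once. There are at most $j^{2j}$ other patterns of equalities, each of total weight at most $(\max_ku_k)^j\le4/m^2$. Hence
$$
(\mathbb ER_F^2)^{1/2}\le2(4r)^r/m=\ell^{o(1)}/m ,
$$
and Chebyshev's inequality applies.

(c) *Put $g=(g_F^\mu)_F$. Every set $B=\{x:\theta\cdot g(x)>s\}$ satisfies $\hat\mu(B)\ge\mu(B)-\eta$, and contains some $X_k$ if $\mu(B)>\ell^2/m$.*

By Sauer's lemma there are at most $(N+1)^{d+1}=\exp(O(\ell^{3/2}))$ such subsets of $[N]$. For a given set, each assertion fails with probability at most $e^{-\ell^2}$, the first by Hoeffding's inequality.

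**Step 2: a good feasible point.** Let $\mathcal N$ be the compact convex set of measures that put weight $u_k+v_k^+-v_k^-$ on $X_k$, subject to (1). Fix $\theta$ with $\|\theta\|_1\le1$ and put $f=\theta\cdot g$. Form $\nu\in\mathcal N$ by taking mass $\eta$ from the lowest values of $f$ under $\hat\mu$, and moving it to a sample point that maximizes $f$.

For $s<\max_kf(X_k)$, statement (c) gives
$$
\nu(f>s)=\min\{1,\hat\mu(f>s)+\eta\}\ge\mu(f>s).
$$
For all other $s$, it gives $\mu(f>s)\le\ell^2/m$. The range of $f$ has length at most $r$, so integrating over $s$ yields $\int f\,d(\mu-\nu)\le r\ell^2/m$. By the minimax theorem, a single $\nu^*\in\mathcal N$ satisfies
$$
\Big\|\int g\,d(\nu^*-\mu)\Big\|_\infty\le r\ell^2/m .
$$

Define the linearization $\Lambda_F(\nu)=t_F(\hat\mu)+\int g_F^{\hat\mu}\,d(\nu-\hat\mu)$. Since $\|\nu^*-\hat\mu\|_1\le2\eta$, statements (a) and (b) give
$$
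\Lambda_F(\nu^*)-t_F(\mu)=R_F+\int g_F^\mu\,d(\nu^*-\mu)+\int(g_F^{\hat\mu}-g_F^\mu)\,d(\nu^*-\hat\mu)=O(r\ell^2/m).
$$

**Step 3: the computed solution.** Except with probability $O(1/N)$, the estimates $\hat t_F$ and $\hat g_{F,k}$ all have error at most $1/N$. The program then evaluates $\Lambda_F$ to within $3/N$. Its solution $\nu$ therefore satisfies
$$
|\Lambda_F(\nu)-t(F,A)|\le2\alpha_0+O(r\ell^2/m).
$$
Along the segment from $\hat\mu$ to $\nu$, the second derivative of $t_F$ is at most $r^2(2\eta)^2$ in absolute value. Hence $|t_F(\nu)-\Lambda_F(\nu)|\le2r^2\ell^2/m$.

The program has $2m+1$ variables, and $2d+2$ constraints besides the bounds on the $v_k^\pm$. At a vertex, at most $2d+1$ of the $v_k^\pm$ lie off their bounds. All other weights are already multiples of $1/N$. Rounding thus changes each density by at most $r(2d+1)/N$. The densities of $\tilde A$ equal those of the rounded measure. Adding the errors proves the theorem. ∎

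## B Storing Certificates in Network Moments

Fix a nondeterministic one-tape Turing machine $\mathsf T$ with input alphabet $\{1,\dots,K\}$. Identify a vector $a=(a_1,\dots,a_K)$ of positive integers with the word $1^{a_1}\cdots K^{a_K}$, and write $|a|=\sum_ja_j$. Constants in this appendix depend only on $\mathsf T$.

### B.1 Computations as independent sets

Let $\Gamma$ be a finite simple graph on a set $V$, with offsets $o(p,p')=-o(p',p)\in\mathbb Z^2$ on its edges. Define $\Gamma_L$ on $V\times\mathbb Z_L^2$ by joining $(p,z)$ to $(p',z+o(p,p'))$ whenever $p\sim p'$. Put
$$
n_0=1,\qquad n_j=a_j\quad(1\le j\le K),\qquad n_{K+1}=9L^2-1-|a| .
$$

**Lemma B.1.** There are such a graph $\Gamma$ and a partition $V=V_0\cup\dots\cup V_{K+1}$ with the following properties for all $a$ and all $L\ge\max(2,|a|)$.

1. The graph $\Gamma_L$ is connected.
2. An accepting run on $a$ with at most $L$ steps yields an independent set with exactly $n_j$ vertices in $V_j\times\mathbb Z_L^2$ for each $j$.
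3. An independent set with at least these counts yields an accepting run on $a$.

Both conversions take time polynomial in $L$, with an absolute exponent.

*Proof.* We use the tableau of Cook (1971) on the torus $\mathbb Z_{3L}^2$. A site holds a tape symbol, possibly with a head, or one of three frame symbols: corner, horizontal bar, vertical bar.

The horizontal neighbors of a corner or horizontal bar must be corners or horizontal bars. The analogous rule holds vertically. Suppose there is exactly one corner. Its row and column then consist of frame symbols. Any other bar would fill a line and create a second corner. The remaining sites thus form a square of side $3L-1$.

Impose these rules on the square.

- The first row holds an end marker with the head in its initial state, then a word in $1^*\cdots K^*$, then blanks.
- A head records its state and its next transition. Each row arises from the row below by that transition, and moves onto the frame are forbidden.
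- Accepting heads stay idle, and the last row has no non-accepting head.

All rules can be checked on $3\times3$ windows. Call the allowed windows *tiles*. Tiles at adjacent sites are compatible if they agree on their overlap. Add a dummy tile that is compatible with no tile.

A tile has class $0$ if its center is a corner. It has class $j\in[K]$ if its center is the letter $j$ directly above a horizontal bar. All other tiles have class $K+1$. A compatible tiling with class counts $n_j$ encodes an accepting run on $a$, and every run of at most $L$ steps fits in the square.

Now form a graph on pairs (site, tile). Join different tiles at the same site, and incompatible tiles at adjacent sites. The dummy tile makes this graph connected. An independent set has at most one vertex per site, and $\sum_jn_j=9L^2$. So an independent set with at least the stated counts is a tiling with exactly those counts.

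Finally, write each site as $3z+e$ with $e\in\{0,1,2\}^2$, and let $V$ consist of the pairs (tile, $e$). The vectors $(0,0)$, $(\pm1,0)$ and $(0,\pm1)$ are distinct modulo $3$. Hence two elements of $V$ are joined with at most one offset, and there are no loops. The graph therefore has the form $\Gamma_L$. ∎

### B.2 The graphon

Let $\mathcal J$ be a finite set of *labels*. Suppose each label $J$ comes with an accepting run on $a$ of at most $L$ steps, and hence with an independent set $I_J$. Put $q=|V|+11$ and $\lambda=1/(10q^2)$, and let $0<w\le\lambda$. The graphon $W$ has $q$ parts.

- For each $p\in V$ there is a *grid part* of mass $\lambda$. Its points carry a uniform position $z\in\mathbb Z_L^2$.
- There are eight *ruler parts* $R_1^\pm,\dots,R_4^\pm$, each of mass $\lambda$.
- There are two parts $D$ and $D'$, each of mass $w$. Their points, the *carriers*, have a uniform label $J\in\mathcal J$.
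- A *tag part* has the remaining mass.

Let $\zeta=e^{2\pi i/L}$ and $e(z)=(\zeta^{z_1},\zeta^{z_2})\in\mathbb C^2=\mathbb R^4$, with real coordinates $e_s(z)$. Number the parts $1,\dots,q$, with the tag part last. The values of $W$ are as follows, and all others are zero.

| Pair of points | Value of $W$ |
|---|---|
| two grid points | their adjacency in $\Gamma_L$ |
| $(p,z)$ and a point of $R_s^\pm$ | $(1\pm e_s(z))/2$ |
| $(p,z)$ and a point of $D$ with label $J$ | $\mathbf 1\{(p,z)\in I_J\}$ |
| $(p,z)$ and a point of $D'$ with label $J$ | $\mathbf 1\{(p,z)\notin I_J\}$ |
| a point of part number $p$ and a tag point | $p/q$ |

Non-carriers have only $|V|L^2+9$ types, and $W$ vanishes between carriers. So $W$ has rank $O(L^2)$.

The parts $R_s^+,R_s^-$ are complementary, as are $D,D'$, and $|I_J|=9L^2$ for all $J$. Hence the degree $\int W(x,y)\,d\mu(y)$ equals a constant $\tau_p$ on each part $p$. This constant does not depend on the labels. The tag part has mass at least $0.9$, and the other parts have total mass at most $1/(10q)$. Therefore
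$$
\tau_{p+1}-\tau_p\ge0.8/q . \tag{2}
$$

**Proposition B.2 (Decoding).** There are a finite list $\mathcal F$ of elementary motifs, a constant $C$ and a decoder, all depending only on $\mathsf T$, with the following property. Let $L\ge\max(C,|a|)$ and $A\sim G(N,W)$. With probability at least $1-CL^{32}/(wN)$, the decoder computes an accepting run on $a$ from every graph $H$ that satisfies
$$
\operatorname{err}_{\mathcal F}(H,A)\le\frac{w}{CL^{32}} .
$$
Its input is $(H,a,L,w)$, and its running time is polynomial with an absolute exponent.

The next two subsections prove this proposition. Put $\sigma=L^{-8}$.

### B.3 A penalty controlled by finitely many densities

Let $U$ be any graphon. Give a point the color $p$ if $\tau_p$ is the nearest target to its degree $\deg(x)$, breaking ties by index. Let $\Omega_p$ be the color classes. Put $\nu=\mu/\lambda$ and
$$
\deg_p(x)=\int_{\Omega_p}U(x,y)\,d\nu(y),\qquad
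\operatorname{pos}(x)=\big(\deg_{R_s^+}(x)-\deg_{R_s^-}(x)\big)_{s\le4}\in\mathbb R^4=\mathbb C^2 .
$$
Write $\operatorname{pos}_1,\operatorname{pos}_2$ for the complex coordinates. Products in $\mathbb C^2$ are taken coordinatewise. For a grid color $p$, define
$$
\begin{aligned}
\varphi_p(x)={}&\sum_{k=1}^2\big(|\operatorname{pos}_k(x)|^2-1\big)^2+\sum_{p'\sim p}\big(\deg_{p'}(x)-L^{-2}\big)^2\\
&+\sum_{p'\sim p}\int_{\Omega_{p'}}U(x,y)\,\big\|\operatorname{pos}(y)-e(o(p,p'))\operatorname{pos}(x)\big\|^2\,d\nu(y).
\end{aligned}
$$
Define also
$$
\psi(x)=\sum_{j=0}^{K+1}\Big(\sum_{p\in V_j}\deg_p(x)-\frac{n_j}{L^2}\Big)^2+\sum_{p\sim p'}\int_{\Omega_p\times\Omega_{p'}}U(x,y)U(x,y')U(y,y')\,d\nu^{\otimes2},
$$
$$
\Phi(U)=\sum_{p\in V}\Big[(\nu(\Omega_p)-1)^2+\int_{\Omega_p}\varphi_p\,d\nu\Big]+\int_{\Omega_D}\psi\,d\nu .
$$
Then $\Phi\ge0$, and $\Phi(W)=0$ by construction. Expanding the squares writes $\Phi$ as a linear combination of colored densities of finitely many forests and triangles. The coefficients are bounded uniformly in $a$, $L$ and $w$.

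**Removing the colors.** We need the error of this step to be linear in the accuracy. Put
$$
\pi(t)=\prod_{p=1}^q(t-\tau_p)^2,\qquad Q(U)=\int\pi(\deg x)\,d\mu(x).
$$
Let $P_p$ be the Lagrange polynomial with $P_p(\tau_{p'})=\mathbf 1\{p=p'\}$, and let $\chi_p=3P_p^2-2P_p^3$. Then $\chi_p$ takes the same values at the targets, and its derivative vanishes there. Its coefficients are bounded, by (2). If $\tau_{p'}$ is the nearest target to $t\in[0,1]$, Taylor's theorem and (2) give
$$
|\chi_p(t)-\mathbf 1\{p=p'\}|=O\big((t-\tau_{p'})^2\big)=O(\pi(t)). \tag{3}
$$

In each colored density, replace every indicator $\mathbf 1\{x\in\Omega_p\}$ by $\chi_p(\deg x)$. By (3), this changes the density by $O(Q(U))$. A power of $\deg x$ amounts to attaching leaves at $x$, so the result is a linear combination of ordinary densities. The same is true of $Q$. Adding a large constant multiple of $Q$ gives a functional $\Psi$ with
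$$
\Psi(U)\ge\Phi(U)+Q(U)\quad\text{for all }U,\qquad\Psi(W)=0 .
$$
It is a linear combination, with bounded coefficients, of densities from a fixed finite set of graphs.

Let $\mathcal F$ consist of the components of these graphs, together with the stars needed to express $\int\chi_D(\deg x)\,d\mu$. All are elementary. With $\alpha=\operatorname{err}_{\mathcal F}(H,A)$, we obtain
$$
\Psi(H)\le\Psi(A)+O(\alpha),\qquad
\mu_H(\Omega_D)\ge\mu_A(\Omega_D)-O\big(\alpha+\Psi(A)+\Psi(H)\big). \tag{4}
$$

**The sampled graph.** For each fixed $F$, we have $\mathbb E\,t(F,A)=t(F,W)+O(1/N)$. So $\mathbb E\Psi(A)=O(1/N)$. Since $\Psi\ge0$, Markov's inequality gives $\Psi(A)\le c_1\sigma^4w$, except with probability $O(L^{32}/(c_1wN))$. Here $c_1$ is a small constant.

By Hoeffding's inequality and (2), every node of $A$ receives the color of its true part, except with exponentially small probability. By Chebyshev's inequality, at least $3wN/4$ nodes lie in $D$, except with probability $16/(wN)$.

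On these events, if $\alpha\le c_1\sigma^4w$, then (4) gives $\Phi(H)\le\sigma^4w/2$ and $\mu_H(\Omega_D)\ge w/2$. Averaging over $\Omega_D$, we conclude that
$$
\Phi(H)\le\sigma^4,\qquad\text{and some node }x^*\text{ of }H\text{ has }\psi(x^*)\le\sigma^4. \tag{5}
$$

### B.4 Recovering an independent set

Assume (5), and take $L$ large. Call a node $x$ of grid color $p$ *good* if $\varphi_p(x)\le\sigma^3$. The other nodes of grid colors have total $\nu$-measure at most $\sigma$. Also $|\nu(\Omega_p)-1|\le\sigma$.

For good $x\in\Omega_p$ and $p'\sim p$, let $Y_{p'}(x)$ be the set of neighbors $y\in\Omega_{p'}$ with
$$
\|\operatorname{pos}(y)-e(o(p,p'))\operatorname{pos}(x)\|\le\sigma .
$$
The definition of $\varphi_p$ and Markov's inequality give
$$
\nu(Y_{p'}(x))\ge L^{-2}-2\sigma . \tag{6}
$$
In particular, $Y_{p'}(x)$ contains a good node.

Fix a good node $x_0$, of color $p_0$. Define centers and cells by
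$$
c_z=e(z)\operatorname{pos}(x_0),\qquad B(p,z)=\{y\in\Omega_p:\|\operatorname{pos}(y)-c_z\|\le1/L\}.
$$
Both coordinates of $\operatorname{pos}(x_0)$ have modulus at least $1-\sigma$. So distinct centers are at distance at least $2(1-\sigma)\sin(\pi/L)>3/L$, and the cells are disjoint.

**Step 1: every cell has nearly the right mass.** Since $\Gamma_L$ is connected, it has a walk from $(p_0,0)$ to $(p,z)$ of positive length at most $|V|L^2$. Follow this walk in $H$ from $x_0$, choosing a good node from the set in (6) at each step. Multiplication by $e(\cdot)$ is an isometry, so the position errors add up to at most $|V|L^2\sigma\le1/(2L)$. The whole last set therefore lies in $B(p,z)$, and $\nu(B(p,z))\ge L^{-2}-2\sigma$.

Put $\rho=3L^{-6}$. Comparing with $\nu(\Omega_p)\le1+\sigma$ gives
$$
\nu\Big(\Omega_p\setminus\bigcup_zB(p,z)\Big)\le\rho,\qquad\nu(B(p,z))\le L^{-2}+\rho . \tag{7}
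$$

**Step 2: adjacent cells are almost completely joined.** Let $(p,z)\sim(p',z')$ in $\Gamma_L$, and let $x\in B(p,z)$ be good. Every node of $Y_{p'}(x)$ has position within $1/L+\sigma<2/L$ of $c_{z'}$. So it lies in no cell other than $B(p',z')$. By (6) and (7), the non-neighbors of $x$ in $B(p',z')$ have measure at most $2\sigma+2\rho\le3\rho$.

**Step 3: reading the neighborhood of $x^*$.** Let $I$ be the set of $(p,z)$ for which the neighbors of $x^*$ in $B(p,z)$ have measure at least $L^{-5}$. If two members of $I$ were adjacent, Step 2 would make the triangle term of $\psi(x^*)$ at least
$$
(L^{-5}-\sigma)(L^{-5}-3\rho)>\sigma^4 .
$$
This contradicts (5), so $I$ is independent.

Let $k_j=|I\cap(V_j\times\mathbb Z_L^2)|$. By (5) and (7),
$$
\frac{n_j}{L^2}-\sigma^2\le\sum_{p\in V_j}\deg_p(x^*)\le\frac{k_j}{L^2}+|V|L^2(\rho+L^{-5})+|V|\rho .
$$
Thus $k_j\ge n_j-O(1/L)$. Both counts are integers, so $k_j\ge n_j$. Lemma B.1 now yields an accepting run.

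The decoder computes the colors and positions, finds $x_0$ and $x^*$ by minimizing $\varphi_{p_0}$ and $\psi$, and forms $I$. The minimum of $\varphi_{p_0}$ is at most $2\sigma^4$, and any cells between radius $1/(2L)$ and radius $1/L$ would serve. So $O(\log L)$ bits of $\zeta$ suffice. This proves Proposition B.2. ∎

## C Proofs of Theorems 2 and 3 and Corollary 1

### C.1 Protected carriers cannot be copied

**Lemma C.1.** Let $A\sim G(N,W)$, with $W$ as in Appendix B.2. Let $\mathcal M$ be $(\varepsilon,\delta)$-node private outside $S$, and let $\hat J$ be any function of its output. Then
$$
\mathbb P(\hat J\text{ is the label of a carrier outside }S)\le2wN\big(e^\varepsilon/|\mathcal J|+\delta\big).
$$
Moreover, $S$ contains a carrier with probability at most $2wm$.

*Proof.* Each node is a carrier with probability $2w$, which gives the second claim. For the first, fix $i$. Condition on $S$ and on all the randomness defining $A$ except the label $J_i$, and suppose that $i$ is a carrier outside $S$.

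Replacing $J_i$ by a fixed label changes only edges at $i$. It gives a graph that is independent of $J_i$. On that graph, $\hat J=J_i$ has probability at most $1/|\mathcal J|$. Applying privacy for each value of $J_i$ bounds the probability on $A$ by $e^\varepsilon/|\mathcal J|+\delta$. Now sum over $i$. ∎

The reductions below sample edge probabilities to precision $N^{-3}$. This changes the law of $A$ by $o(1)$ in total variation.

### C.2 Proof of Theorem 2

**The instance.** Let $M\in[N^{c+2},2N^{c+2})$ be a power of two. Let $\kappa=\lceil B\log_2N\rceil$, where $B\ge c+3$ is a constant chosen below. Draw a hash key $s$ and independent uniform strings $x_1,\dots,x_M\in\{0,1\}^{2\kappa}$.

Build the hash tree of Merkle (1989). Leaf $j$ holds $h_s(x_j)$, and each internal node holds the hash of its two children. A *certificate* consists of an index $j$, a string $x$, and sibling values along the path from leaf $j$, such that hashing upward gives the root. A certificate with $x\ne x_j$ yields a collision at the first point where its computation agrees with the true tree.

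The public data are $\kappa$, $\log_2M$, $s$ and the root. They occupy $O(\kappa)$ bits. Split them into a constant number $K$ of blocks, each of at most $(\gamma/400)\log_2N$ bits. Let $a_j$ have binary expansion $1$ followed by block $j$. Then $|a|\le2KN^{\gamma/400}$.

Let $\mathsf T$ recover the public data from $a$, guess a certificate, and check it. This takes $O(|a|^2)+\mathrm{poly}(\kappa)$ steps. The machine depends only on $K$ and the hash family. Let $\mathcal F$ be its list from Proposition B.2.

Take $\mathcal J=[M]$, and attach to label $j$ the run that guesses the true certificate of leaf $j$. Set
$$
L=\lfloor N^{\gamma/100}\rfloor,\qquad w=1/\lceil bN^{\gamma/3}\rceil .
$$
For large $N$, the runs have at most $L$ steps and $W$ has rank at most $N^\gamma$. Also $L^{32}/w\le2bN^{2\gamma/3}$. Hence
$$
\frac{N^{-\gamma}}b\le\frac w{CL^{32}},\qquad\frac{L^{32}}{wN}\longrightarrow0 .
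$$
By Proposition B.2, outside an event of probability $o(1)$, an output with error at most $N^{-\gamma}/b$ decodes to a certificate $(j,x,\dots)$. We show that each of the three possible cases has probability $o(1)$.

**Case 1: $x\ne x_j$.** Given $s$, a circuit can build the tree, sample $A$, run $\mathcal M$, decode, and output a collision. For large $N$ its size is at most $N^{c'}$, where $c'$ depends only on $c$. Indeed, the exponents in Appendix B are absolute, so $B$ and $K$ affect only constant factors. Choose $B>c'/c_0$. Assumption 1 then bounds the probability of this case by $o(1)$.

**Case 2: $x=x_j$, and no carrier has label $j$.** The graph $A$ depends on the string of an unused label only through its hash. Condition on $s$, all leaf hashes, all sampling and mechanism randomness, and the strings of the used labels. The decoded certificate is then fixed, and each unused $x_j$ is uniform on its fiber.

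For each $j$, the expected reciprocal size of this fiber is at most $2^\kappa/2^{2\kappa}$. So this case has probability at most $M2^{-\kappa}\le2/N$.

**Case 3: some carrier has label $j$.** Apply Lemma C.1 conditionally on the tree. The probability is at most
$$
2wm+2wN(N^c/M+\delta)\le2N^{-\gamma/3}+2/N .
$$

Thus the output has the stated accuracy with probability $o(1)$, on average over $s$ and $x_1,\dots,x_M$. Some fixed choice of these does no better than the average, and it defines $W_N$. ∎

*Proof of Remark 3.* Take $w=\lambda$, with any $m$ and with $\delta=o(1/N)$. Error $N^{-\gamma}$ still yields a certificate, and Cases 1 and 2 are unchanged. By Lemma C.1, its index is the label of a protected carrier with probability $o(1)$. So, outside an event of probability $o(1)$, an output with error at most $N^{-\gamma}$ decodes to the label of a carrier in $S$. ∎

### C.3 Proof of Theorem 3

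Take $K=1$. On input $1^\kappa$, let $\mathsf T$ guess $x\in\{0,1\}^{2\kappa}$ and accept if $h_\kappa(x)=0$. For large $\kappa$ it takes at most $\kappa^k$ steps, for some integer $k\ge1$. Let $\mathcal F_*$ be its list. Set
$$
\kappa=\lceil\ell^{2/c_0}\rceil,\qquad L=\kappa^k,\qquad w=1/\lceil b\ell\rceil,\qquad\mathcal J=h_\kappa^{-1}(0).
$$
Choose $C_*>64k/c_0+1$. Then $L^{32}/w=o(b\,\ell^{C_*})$, and $W$ has rank at most $\ell^{C_*}$.

By Proposition B.2, outside an event of probability $o(1)$, an output with the stated accuracy decodes to a zero of $h_\kappa$. By Lemma C.1, this zero is the label of a carrier with probability at most $2/\ell+Ne^\varepsilon2^{-\kappa/2}=o(1)$.

Suppose the conclusion fails. Then for infinitely many $N$, with probability bounded away from zero, the decoder finds a zero that is not the label of any carrier.

Consider the following algorithm without advice. Given $\kappa$, it guesses the integers $N$, $m$ and $1/w$, each of which is at most $\exp(\kappa^{c_0/2})$. It samples $A$, requesting one random zero for each carrier. It then runs $\mathcal M$ and the decoder. Its running time is $\exp(O(\kappa^{c_0/2}))$. For infinitely many $\kappa$, it finds a new zero with probability at least $\exp(-O(\kappa^{c_0/2}))$. This contradicts Assumption 2. ∎

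### C.4 Proof of Corollary 1

Theorem 1 attains every exponent $s<\beta$. For $s>\beta$, apply Theorem 2 with $\gamma<\min(s-\beta,1-\beta)$. This proves part 1.

If $\beta>1/2$, Theorem 1 gives $t(F,\tilde A)-t(F,A)=o_{\mathbb P}(N^{-1/2})$ for every fixed $F$. Part 2 follows from Slutsky's lemma.

Finally, changing one node changes $t(F,A)$ by $O(1/N)$, and the bias of $t(F,A)$ is $O(1/N)$. By McDiarmid's inequality, $t(F,A)-t(F,W)=O_{\mathbb P}(N^{-1/2})$ uniformly in $W$. Part 3 therefore follows from part 1. ∎
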